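# How Many Features Does the Lasso Try? A Sharp Exponent for Well-Conditioned Designs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Feature selection methods often use ridge regression as a cheap substitute for the lasso. For an orthonormal design this is justified, because one ranking of the features lists every lasso selection as a prefix. In this paper we determine how much of this property survives when the design has full column rank and condition number at most a fixed $\kappa>1$. We prove that a lasso path which arrives at $h$ features has tried $O(h^{\theta}\log^4 h)$ features on the way, where

$$\theta=\tfrac4\pi\arctan\kappa ,$$

however many features are available. The exponent is optimal for every $\kappa>1$: we construct paths that try $\Omega(h^\theta/\log^6h)$ features while holding at most $h$ at a time. The examples are unsupervised spectral regression problems with unit-norm datapoints. If the least-squares solution itself has at most $h$ nonzero entries, the worst case drops to $\Theta(h\log^2h)$.

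## 1. INTRODUCTION

A common way to select features without labels is to regress a spectral embedding of the data on the features and keep those with large coefficients. Cai *et al.* [3] do this with the lasso. The streaming algorithm of Huang, Yoo and Kasiviswanathan [9] uses ridge regression instead. Their Corollary 3.2 supports the substitution: for an orthonormal design, a lasso solution with $h$ features consists of the top $h$ ridge features. They then argue informally, and by experiment, that designs close to orthonormal should behave similarly. They also observe, for their own algorithm, that storing a small multiple of $h$ features is enough in practice [9, Section 5.5].

We ask how far the corollary can be extended, and we allow two relaxations. The ridge ranking may be replaced by any ranking that does not depend on the penalty. The lasso's $h$ features need only lie among the first $N$ positions. The smallest possible $N$ is then governed by the number of features that the lasso *tries*, that is, selects at least once, as the penalty decreases.

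Earlier work bounds the size of a single selection [7, 17], counts the linear segments of the path [12, 13], or gives conditions under which no feature is ever dropped [5, 6]. These results do not determine the number of features tried. For a well-conditioned design, every selection that precedes one of size $h$ has size $O(h)$, so one might expect $N=O(h)$. This is false for every $\kappa>1$.

**Our Techniques.** We study the secants of the path drawn from its final point. The features kept at that point satisfy one-sided inequalities, and the other features satisfy their adjoints. We average these inequalities with the weights of a fractional difference of order $\gamma$. In the Fourier domain, the two groups are then rotated in opposite directions by at most $\pi\gamma/2$. The resulting quadratic form stays positive for $\gamma<2-\theta$, which gives the upper bound. Fractional differences also give the matching example.

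Our results are as follows. The design always has full column rank and condition number at most $\kappa$, and hidden constants depend only on $\kappa$.

(a) For every regression target, a path that arrives at $h\geqslant2$ features has tried $O(h^\theta\log^4h)$ features (Theorem 3.6).

(b) Some spectral regression problems of the form used in [9] try $\Omega(h^\theta/\log^6h)$ features in selections of size at most $h$ (Theorem 3.8). Since $\theta\approx1+\frac2\pi(\kappa-1)$ near $\kappa=1$, any fixed departure from orthonormality costs every ranking a power of $h$ in the worst case.

(c) If the least-squares solution has at most $h$ nonzero entries, the worst case for the whole path is $\Theta(h\log^2h)$ (Theorem 3.9).

These are worst-case results. They limit the possible theorems and do not contradict the experiments in [9].

## 2. PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $z_+=\max(z,0)$, and $\langle a,b\rangle_A=\sum_{j\in A}a_jb_j$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Logarithms are to base 2. Throughout, $\kappa>1$ is fixed and

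$$\delta=\frac{\kappa^2-1}{\kappa^2+1},\qquad \theta=\frac4\pi\arctan\kappa=1+\frac2\pi\arcsin\delta=2-\frac2\pi\arccos\delta. \tag{1}$$

**Fractional Differences.** For $0<\gamma<1$ and $|\zeta|=1$, let

$$D(\zeta)=(1-\zeta)^\gamma=1-\sum_{d\geqslant1}\omega_d\zeta^d .$$

Then $|\arg D|\leqslant\pi\gamma/2$. The weights $\omega_d$ are positive and sum to 1. Their tails satisfy $f_0=1$ and

$$f_l:=\sum_{d>l}\omega_d=\prod_{i=1}^l\Big(1-\frac\gamma i\Big)\leqslant(l+1)^{-\gamma}. \tag{2}$$

For a finitely supported sequence $(w_i)$ we put $\hat w(\zeta)=\sum_iw_i\zeta^{-i}$. The symbol $\int$ denotes the average over the unit circle.

We use one classical extension theorem.

**THEOREM 2.1 (Krein [11]; see also [4]).** *Let $\mathcal V$ be a subspace of $\mathbf R^n$. Let $E_0:\mathcal V\to\mathbf R^n$ be linear, with $\langle E_0w,w'\rangle=\langle w,E_0w'\rangle$ and $\|E_0w\|\leqslant\eta\|w\|$ for all $w,w'\in\mathcal V$. Then some symmetric matrix $E$ with $\|E\|\leqslant\eta$ agrees with $E_0$ on $\mathcal V$.*

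## 3. THE FEATURES TRIED BY THE LASSO

### 3.1 Problem Formulation

Let $Y$ have $m$ linearly independent rows, one per feature, and one column per datapoint. For a target $y$ and $\lambda\geqslant0$, let

$$x(\lambda)=\operatorname{argmin}_x\ \tfrac12\|Y^\top x-y\|^2+\lambda\|x\|_1 . \tag{3}$$

The regularization parameter of [9] is $\alpha=2\lambda$. The solution is continuous in $\lambda$ and depends only on the *instance* $(C,b)=(YY^\top,Yy)$. With $g(\lambda)=b-Cx(\lambda)$, it is characterized by

$$|g_j(\lambda)|\leqslant\lambda,\qquad g_j(\lambda)\,x_j(\lambda)=\lambda|x_j(\lambda)|\qquad\text{for all }j. \tag{4}$$

Let $S(\lambda)$ be the support of $x(\lambda)$. The set of features tried down to $\lambda_0$ is

$$U(\lambda_0)=\bigcup_{\lambda\geqslant\lambda_0}S(\lambda).$$

The *condition number* of the instance is $\sigma_1(Y)/\sigma_m(Y)$. Multiplying $C$ and $b$ by positive constants only rescales $x$ and $\lambda$. An instance with condition number at most $\kappa$ can therefore be normalized so that $\|C-I\|\leqslant\delta$.

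In spectral regression with one target, the columns of $Y$ have unit norm and $y$ is the leading right singular vector of $Y$. We call an instance *spectral* if the largest eigenvalue of $C$ is simple and $b$ is an eigenvector for it. Up to scaling, every such instance is a spectral regression problem. To see this, scale $C$ to have trace $m$. By the Schur–Horn theorem [8], some orthogonal $O$ gives $O^\top CO$ a unit diagonal, and we take $Y=C^{1/2}O$.

For a spectral instance, the ridge solution $(C+\alpha I)^{-1}b$ is a multiple of both $b$ and $x(0)$. Its ranking does not depend on $\alpha$. The next lemma makes an example spectral at the cost of one feature.

**LEMMA 3.1.** *Let $(C,b)$ have condition number less than $\kappa$, and let $\lambda_0\geqslant0$. If $\lambda_0>0$, assume $|g_j(\lambda_0)|<\lambda_0$ for all $j\notin S(\lambda_0)$. Then some spectral instance with one more feature and condition number less than $\kappa$ has $|\tilde S(\lambda_0)|\leqslant|S(\lambda_0)|+1$ and $\tilde U(\lambda_0)\supseteq U(\lambda_0)$.*

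*Proof.* Choose $\Lambda$ with $\lambda_{\max}(C)<\Lambda<\kappa^2\lambda_{\min}(C)$. For $M>0$ put

$$x^*=(M,x(0)),\quad Z=[\,-x(0)/M\mid I\,],\quad \tilde C=\Lambda I-Z^\top(\Lambda I-C)Z,\quad \tilde b=\tilde Cx^*.$$

The kernel of $Z$ is spanned by $x^*$, so the instance is spectral. As $M\to\infty$, we have $\tilde C\to\operatorname{diag}(\Lambda,C)$.

Up to a constant, the new objective is $\frac12(\tilde x-x^*)^\top\tilde C(\tilde x-x^*)+\lambda\|\tilde x\|_1$. Write $\tilde x=(M+\xi,x)$ and replace $|M+\xi|$ by its lower bound $M+\xi$. By strong convexity, the minimizer $(\xi,x)$ of the modified problem tends to $(-\lambda/\Lambda,x(\lambda))$. For large $M$ it has $M+\xi>0$, so it is the true minimizer. Thus, on the old features, $\tilde x(\lambda)\to x(\lambda)$ and $\tilde g(\lambda)\to g(\lambda)$.

Applying this at finitely many values of $\lambda$ gives $\tilde U(\lambda_0)\supseteq U(\lambda_0)$ for large $M$. The bound on $\tilde S(\lambda_0)$ follows from the strict inequalities if $\lambda_0>0$, and from $\tilde x(0)=x^*$ if $\lambda_0=0$. ∎

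### 3.2 Our Framework

Assume $\|C-I\|\leqslant\delta$. Fix $\lambda_0\geqslant0$ and write $x^0=x(\lambda_0)$, $g^0=g(\lambda_0)$ and $S=S(\lambda_0)$. Suppose $|S|\leqslant h$, where $h\geqslant2$, and let $G$ be the complement of $S$. After changing the signs of features, $x^0_j>0$ and $g^0_j=\lambda_0$ on $S$. For $t>0$ define the secants

$$v(t)=\frac{x^0-x(\lambda_0+t)}t,\qquad u(t)=Cv(t)=\frac{g(\lambda_0+t)-g^0}t .$$

When we compare two values $t\leqslant t'$, unprimed quantities are taken at $t$ and primed ones at $t'$.

**Features in $G$.** By (4), $u_j$ lies in the interval

$$\Big[-1-\frac{\lambda_0+g^0_j}t,\ \ 1+\frac{\lambda_0-g^0_j}t\Big].$$

This interval contains $[-1,1]$ and shrinks as $t$ grows. Moreover, $u_j$ is its right end if $v_j<0$ and its left end if $v_j>0$. Hence

$$v_j(u_j-u'_j)\leqslant0,\qquad v_ju_j\leqslant0,\qquad j\in S(\lambda_0+t)\Rightarrow|u_j|\geqslant1 . \tag{5}$$

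**Features in $S$.** Define vectors indexed by $S$, and a scalar, by

$$\mu_j=1-u_j,\qquad\beta_j=x^0_j/t,\qquad z_j=(v_j-\beta_j)_+,\qquad c=2(\lambda_0+t)/t .$$

Both $\beta_j$ and $c$ are nonincreasing in $t$. At $\lambda=\lambda_0+t$ we have $x_j=t(\beta_j-v_j)$ and $g_j=\lambda-t\mu_j$. So (4) gives

$$0\leqslant\mu_j\leqslant c,\qquad \mu_j>0\Rightarrow v_j=\beta_j+z_j,\qquad z_j>0\Rightarrow\mu_j=c . \tag{6}$$

**LEMMA 3.2.** *Let $R=3\sqrt h/(1-\delta)$. For every $t>0$, the vectors $v,u,\mu,z$ have norm at most $R$. Also $|S(\lambda)|\leqslant h+R^2$ for all $\lambda\geqslant\lambda_0$.*

*Proof.* By (6), $\mu_jv_j\geqslant0$ on $S$. Together with (5), this gives

$$(1-\delta)\|v\|^2\leqslant\langle u,v\rangle\leqslant\langle\mathbf 1,v\rangle_S\leqslant\sqrt h\,\|v\|.$$

Now use $\|u\|\leqslant2\|v\|$, $\|\mu\|\leqslant\sqrt h+\|u\|$ and $\|z\|\leqslant\|v\|$. The last claim follows from the third part of (5). ∎

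To count features over all $t$, we need to know how much the secant moves. Let

$$Q(n)=\sup_{0<t_1\leqslant\dots\leqslant t_n}\ \sum_{i<n}\|v(t_{i+1})-v(t_i)\|^2,\qquad Q(\infty)=\sup_nQ(n).$$

The following lemma is the dyadic argument of Rademacher and Menshov [10].

**LEMMA 3.3.** *Let $A$ be a set of $n\geqslant1$ features, and let $w$ be either $v$ or $u$. Then*

$$\Big(\sum_{j\in A}\sup_tw_j(t)^2\Big)^{1/2}\leqslant R+2\sum_{l=1}^{\lceil\log n\rceil}\sqrt{Q(2^l)} .$$

*Proof.* Choose any $t_j>0$ for each feature. Label the features $0,\dots,n-1$ so that $t_0\leqslant\dots\leqslant t_{n-1}$. Put $K=\lceil\log n\rceil$, and let $j_l$ be $j$ rounded down to a multiple of $2^{K-l}$. Then

$$w_j(t_j)=w_j(t_0)+\sum_{l=1}^K\big(w_j(t_{j_l})-w_j(t_{j_{l-1}})\big).$$

The indices $j_{l-1}$ and $j_l$ are equal or are consecutive multiples of $2^{K-l}$, and there are at most $2^l$ such multiples. So the squares of the level-$l$ terms, summed over $j$, total at most $4Q(2^l)$. Apply the triangle inequality. ∎

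### 3.3 The Upper Bound

**Bounding $Q(n)$.** Lemma 3.2 gives $Q(n)=O(hn)$. We first improve the power of $n$.

**PROPOSITION 3.4.** *For all $n\geqslant1$, $Q(n)=O\big(h\log h\cdot n^{\theta-1}\log(4n)\big)$.*

*Proof.* Let $\bar c=\min(c,R)\in[2,R]$, and define

$$F(t)=-\langle\mathbf 1,v\rangle_S+\langle\mu,z\rangle-R^2\log\bar c .$$

Then $|F|\leqslant M:=R^2(2+\log R)$. We claim that, for $t\leqslant t'$,

$$\langle u,v-v'\rangle_S+\langle v,u-u'\rangle_G\leqslant F(t')-F(t). \tag{7}$$

The second term on the left is nonpositive by (5). The first equals $\langle\mathbf 1,v-v'\rangle_S+\langle\mu,v'-v\rangle_S$. Wherever $\mu_j>0$, we have $v_j=\beta_j+z_j$ and $v'_j\leqslant\beta_j+z'_j$. Therefore

$$\langle\mu,v'-v\rangle_S\leqslant\langle\mu',z'\rangle-\langle\mu,z\rangle+\langle\mu-\mu',z'\rangle .$$

The last term is at most $\langle\mu,z'\rangle\leqslant R^2$. It is also at most $(\bar c/\bar c'-1)\langle\mu',z'\rangle$, because $\mu_j\leqslant\bar c$ always and $\mu'_j=\bar c'$ wherever $z'_j>0$. Since $\min(1,s-1)\leqslant\log s$ for $s\geqslant1$, it is at most $R^2\log(\bar c/\bar c')$. This proves (7).

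Now fix $t_1\leqslant\dots\leqslant t_n$. Put $v^i=v(t_i)$ for $i\in[n]$ and $v^i=0$ for all other integers $i$, and let $u^i=Cv^i$. For $d\geqslant1$ let

$$B_d=\sum_{i=1}^n\Big(\langle u^i,v^i-v^{i+d}\rangle_S+\langle v^i,u^i-u^{i+d}\rangle_G\Big).$$

By (7) and telescoping, the terms with $i+d\leqslant n$ total at most $2M\min(d,n)$. Each of the other $\min(d,n)$ terms equals $\langle u^i,v^i\rangle\leqslant M$. For any $0<\gamma<1$, (2) then gives

$$\sum_d\omega_dB_d\leqslant3M\sum_d\omega_d\min(d,n)=3M\sum_{l<n}f_l\leqslant\frac{3Mn^{1-\gamma}}{1-\gamma}. \tag{8}$$

Next we bound the same sum from below. The sequence $\sum_d\omega_d(v^i-v^{i+d})$ has transform $D\hat v$, and likewise for $u$. Let $\Phi(\zeta)$ be the diagonal unitary matrix with entries $D/|D|$ on $S$ and $\bar D/|D|$ on $G$. By Parseval's identity,

$$\sum_d\omega_dB_d=\int\operatorname{Re}\big(D\,\hat u_S^*\hat v_S+D\,\hat v_G^*\hat u_G\big)=\int|D|\operatorname{Re}\big(\hat u^*\Phi\hat v\big).$$

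We have $\operatorname{Re}(\hat v^*\Phi\hat v)\geqslant\cos(\pi\gamma/2)\|\hat v\|^2$ and $\|\hat u-\hat v\|\leqslant\delta\|\hat v\|$. Also $|D|\geqslant|1-\zeta|^2/4$. If $\cos(\pi\gamma/2)>\delta$, it follows that

$$\sum_d\omega_dB_d\geqslant\frac{\cos(\pi\gamma/2)-\delta}4\sum_{i\in\mathbf Z}\|v^{i+1}-v^i\|^2 . \tag{9}$$

Take $\gamma=(2-\theta)\big(1-1/\log(4n)\big)$. By (1) and the concavity of the cosine, $\cos(\pi\gamma/2)-\delta\geqslant(1-\delta)/\log(4n)$. Moreover, $1-\gamma\geqslant\theta-1$ and $n^{1-\gamma}\leqslant2n^{\theta-1}$. Comparing (8) with (9) proves the proposition. ∎

**Bounding $Q(\infty)$.** The growth in $n$ stops at about $n=h$, because the features of $S$ control the whole variation.

**PROPOSITION 3.5.** *$Q(\infty)=O(h^\theta\log^2h)$.*

*Proof.* For $j\in S$ let $v^{\max}_j=\sup_t|v_j(t)|$ and $\mu^{\max}_j=\sup_t\mu_j(t)$. Put $\bar\beta_j=\min(\beta_j,v^{\max}_j)$, which is nonincreasing in $t$. For $t\leqslant t'$, the symmetry of $C$ gives

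$$\langle u-u',v-v'\rangle=\langle u',v'\rangle-\langle u,v\rangle+2\langle v,u-u'\rangle .$$

By (5),

$$\langle v,u-u'\rangle\leqslant\langle v,\mu'-\mu\rangle_S=\langle\mu',v'\rangle_S-\langle\mu,v\rangle_S+\langle\mu',v-v'\rangle_S .$$

We always have $v_j\leqslant\bar\beta_j+z_j$. By (6), $v'_j=\bar\beta'_j+z'_j$ wherever $\mu'_j>0$. Also $\mu'_jz_j\leqslant\mu_jz_j$, since $z_j>0$ implies $\mu_j=c\geqslant c'\geqslant\mu'_j$. Hence

$$\langle\mu',v-v'\rangle_S\leqslant\sum_{j\in S}\mu^{\max}_j(\bar\beta_j-\bar\beta'_j)+\langle\mu,z\rangle-\langle\mu',z'\rangle .$$

Sum these inequalities over consecutive pairs of any increasing sequence of values of $t$. Every term telescopes. The quantities $\langle u,v\rangle$, $\langle\mu,v\rangle_S$ and $\langle\mu,z\rangle$ lie in $[0,R^2]$, so

$$(1-\delta)\,Q(\infty)\leqslant5R^2+2\|\mu^{\max}\|\,\|v^{\max}\| .$$

Apply Lemma 3.3 with $A=S$, and use $\mu_j\leqslant1+|u_j|$. Proposition 3.4 bounds the sum in that lemma by a geometric series, so both norms are $O(h^{\theta/2}\log h)$. ∎

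**Putting the Bounds Together.**

**THEOREM 3.6.** *Let the instance have condition number at most $\kappa$. If $\lambda_0\geqslant0$, $h\geqslant2$ and $|S(\lambda_0)|\leqslant h$, then*

$$|U(\lambda_0)|=O(h^\theta\log^4h).$$

*Proof.* Let $A=U(\lambda_0)\setminus S$ and $N=|A|$. We may assume $N\geqslant2$. By (5), $\sup_t|u_j(t)|\geqslant1$ for every $j\in A$. Lemma 3.3 gives

$$\sqrt N\leqslant R+2\lceil\log N\rceil\sqrt{Q(\infty)} . \tag{10}$$

By Proposition 3.5, $N/\log^2N=O(h^\theta\log^2h)$. Thus $\log N=O(\log h)$, and the bound follows. ∎

### 3.4 A Matching Example

The example has three parts. A *core* of $2n$ features produces, at each of $n$ stages, a secant coordinate of size about $n^{(\theta-1)/2}$. Each of these coordinates briefly pulls about $n^{\theta-1}$ weakly correlated *satellite* features into the selection. A block of *drivers*, selected at every stage, shifts the core's optimality conditions to the required values.

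**Building the Core.** Name the coordinates of $\mathbf R^{2n}$ as $s_1,\dots,s_n,e_1,\dots,e_n$. Let $J$ be the matrix that swaps $s_j$ with $e_j$ for every $j$. For $0\leqslant i\leqslant n$ define $w^i$ by

$$\big(w^i(s_j),\,w^i(e_j)\big)=\begin{cases}(n^\gamma f_{i-j},\ 0)&j\leqslant i,\\ (0,\ -n^\gamma f_{j-i-1})&j>i.\end{cases} \tag{11}$$

**LEMMA 3.7.** *Let $0<\gamma<1/2$. There are a symmetric matrix $H$ with $\|H-I\|\leqslant\sin\pi\gamma$ and a vector $r$ with $\|r\|^2\leqslant9n/(1-2\gamma)$ such that*

$$Hw^i=r+\cos(\pi\gamma)\,Jw^i\qquad\text{for all }0\leqslant i\leqslant n.$$

*Proof.* Let $L$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(1,-\omega_1,-\omega_2,\dots)$. Let $\mathcal L$ be the corresponding convolution on $\ell_2(\mathbf Z)$.

For $\xi$ supported on $[n]$, the sequence $\mathcal L\xi$ vanishes below index 1, and $\mathcal L^\top\xi$ vanishes above index $n$. On $[n]$ they equal $L\xi$ and $L^\top\xi$. Hence

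$$\langle L\xi,L^\top\xi\rangle=\langle\mathcal L\xi,\mathcal L^\top\xi\rangle=\int\operatorname{Re}(D^2)|\hat\xi|^2\geqslant\cos(\pi\gamma)\int|D|^2|\hat\xi|^2 .$$

The last integral is at least $\|L\xi\|^2$ and at least $\|L^\top\xi\|^2$. So every $w$ in the subspace $\mathcal V=\{(L^\top\xi,L\xi):\xi\in\mathbf R^n\}$ satisfies $\langle w,Jw\rangle\geqslant\cos(\pi\gamma)\|w\|^2$. Expanding the square gives

$$\|\cos(\pi\gamma)Jw-w\|^2\leqslant\sin^2(\pi\gamma)\,\|w\|^2 .$$

By Theorem 2.1, some symmetric $H$ with $\|H-I\|\leqslant\sin\pi\gamma$ equals $\cos(\pi\gamma)J$ on $\mathcal V$.

If $\chi_i$ is the indicator vector of $[i]$, then $w^i=n^\gamma(L^\top\chi_i,\ L\chi_i-L\mathbf 1)$. Thus $w^i-w^0\in\mathcal V$, and the identity holds with $r=(H-\cos(\pi\gamma)J)w^0$. Finally, $\|r\|\leqslant3\|w^0\|$, and (2) gives $\|w^0\|^2=n^{2\gamma}\sum_{l<n}f_l^2\leqslant n/(1-2\gamma)$. ∎

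**Adding Drivers and Satellites.** Let $n$ be large and put $\varepsilon=1/\log n$. Choose $\gamma\in(0,1/2)$ with $\sin\pi\gamma=\delta-4\varepsilon$. By (1), $0<\theta-1-2\gamma=O(1/\log n)$. With $H$ and $r$ from Lemma 3.7, set

$$a=\mathbf 1-r,\qquad p=1+\big\lceil\|a\|^2/\varepsilon^2\big\rceil,\qquad q=\big\lfloor\varepsilon^2n^{2\gamma}/4\big\rfloor .$$

Then $p=O(n\log^2n)$ and $q=\Omega(n^{\theta-1}/\log^2n)$. We use $p$ drivers and give each $s_j$ its own $q$ satellites. In the order drivers, core, satellites, let

$$C=\begin{pmatrix}I&\mathbf 1a^\top/p&0\\ a\mathbf 1^\top/p&H+aa^\top/p&W^\top\\0&W&I\end{pmatrix}.$$

The row of $W$ for a satellite of $s_j$ has a single nonzero entry, $2n^{-\gamma}$, in column $s_j$. The matrices $W$, $\mathbf 1a^\top/p$ and $aa^\top/p$ each have norm at most $\varepsilon$. Therefore $\|C-I\|\leqslant\delta-\varepsilon$, and the condition number is less than $\kappa$.

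Let $S$ consist of the drivers and $s_1,\dots,s_n$, and let $G$ contain the other features. Give each feature a *level* $\ell$. Drivers have level 0, the features $s_j$ and $e_j$ have level $j$, and the satellites of $s_j$ have level $j+1$. For $0<\rho<1$ define

$$(x^0_j,g^0_j)=\begin{cases}(\rho^{2\ell_j},\ 1)&j\in S,\\(0,\ 1-\rho^{2\ell_j})&j\in G,\end{cases}\qquad b=Cx^0+g^0 .$$

By (4), $x^0$ is the solution at $\lambda_0=1$. Its support is $S$, and $|g^0_j|<1$ on $G$.

**THEOREM 3.8.** *For every $\kappa>1$ and all sufficiently large $h$, there are a spectral instance with condition number at most $\kappa$ and a value $\lambda_0>0$ such that $|S(\lambda)|\leqslant h$ for all $\lambda\geqslant\lambda_0$, and*

$$|U(\lambda_0)|=\Omega(h^\theta/\log^6h).$$

*Proof.* We first show that, for a suitable $\rho$, the instance above tries every satellite. For $i\in[n]$, consider the secant $v(t)$ at $t=\rho^{2i+1}$. By Lemma 3.2 it is bounded independently of $\rho$. Let $\rho\to0$ along a sequence on which all $n$ of these secants converge. Fix $i$, and let $\bar v$ be the limit and $\bar u=C\bar v$.

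Since $g_j(1+t)=g^0_j+tu_j\to1$, no coefficient is negative for small $\rho$. So (4) says that

$$v_j\leqslant x^0_j/t,\qquad u_j\leqslant1+(1-g^0_j)/t,$$

with equality in at least one of the two. The ratio $\rho^{2\ell_j}/t$ tends to $\infty$ if $\ell_j\leqslant i$ and to 0 otherwise. Thus

$$\begin{aligned}&\bar u_j=1&&\text{if }j\in S,\ \ell_j\leqslant i,\\&\bar v_j=0&&\text{if }j\in G,\ \ell_j\leqslant i,\\&\bar v_j\leqslant0,\quad\bar u_j\leqslant1,\quad\bar v_j(1-\bar u_j)=0&&\text{if }\ell_j>i.\end{aligned} \tag{12}$$

Two solutions of (12) satisfy $(\bar v_j-\bar v'_j)(\bar u_j-\bar u'_j)\leqslant0$ for every $j$. Since $C$ is positive definite, they coincide. The same argument applies to the smaller system obtained by deleting the satellites.

The smaller system has an explicit solution. Take $w^i$ on the core and $1-\langle a,w^i\rangle/p$ on each driver. Its image under the smaller matrix is $\mathbf 1$ on the drivers, and on the core it is

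$$a+Hw^i=\mathbf 1+\cos(\pi\gamma)Jw^i .$$

By (11), all the conditions in (12) hold.

Return to the full system. For $j<i$, the satellites of $s_j$ have level at most $i$, so $\bar v$ vanishes on them. For $j>i$ we have $\bar v(s_j)\leqslant0$, so the satellites of $s_j$ have $\bar u\leqslant0$, and $\bar v$ vanishes on them too.

By uniqueness and symmetry, $\bar v$ is constant on the satellites of $s_i$. Suppose this constant were zero. Then $\bar v$ would solve the smaller system, so $\bar v(s_i)=w^i(s_i)=n^\gamma$. These satellites would then have $\bar u=2$, contrary to (12). Hence the constant is negative. For small $\rho$ in the sequence, their coefficients $-tv_j$ at $\lambda=1+t$ are positive.

A single small $\rho$ works for all $i$, giving $|U(1)|\geqslant nq=\Omega(n^\theta/\log^2n)$. Make the instance spectral using Lemma 3.1. It has at most $p+n+1$ features selected at $\lambda_0=1$. By Lemma 3.2, every selection with $\lambda\geqslant1$ then has size $O(n\log^2n)$. Take $n$ to be a sufficiently small constant multiple of $h/\log^2h$, and use $\theta<2$. ∎

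### 3.5 Sparse Least-Squares Solutions

The example above stops at a positive penalty. When $\lambda_0=0$, the power of $h$ is replaced by a squared logarithm. For a spectral instance, $|S(0)|$ is the number of nonzero ridge weights.

**THEOREM 3.9.** *If the condition number is at most $\kappa$, $h\geqslant2$ and $|S(0)|\leqslant h$, then $|U(0)|=O(h\log^2h)$. For every $\kappa>1$ and all sufficiently large $h$, some spectral instance satisfying these assumptions has $|U(0)|=\Omega(h\log^2h)$.*

*Proof. Upper bound.* Here $u=g(t)/t$. For $t<t'$, (4) gives $\langle x(t),u-u'\rangle\geqslant0\geqslant\langle x(t'),u-u'\rangle$. Since $x(t)-x(t')=t'v'-tv$, we get

$$(t'-t)\langle v',u-u'\rangle\geqslant t\langle v-v',u-u'\rangle\geqslant0 .$$

Therefore

$$\langle u-u',v-v'\rangle=\langle u,v\rangle-\langle u',v'\rangle-2\langle v',u-u'\rangle\leqslant\langle u,v\rangle-\langle u',v'\rangle .$$

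This is a standard inequality for Yosida approximations [2]. It telescopes to $Q(\infty)=O(h)$, and (10) gives the bound.

*Lower bound.* We adapt Menshov's Hilbert-matrix example [10]. Let $S=\{1-n,\dots,n\}$, and let $G$ consist of $n$ blocks of $q$ features. Put $\phi(d)=\sum_{|d|<l\leqslant n}1/l$. For $0<\rho<1$, a feature in block $k\in[n]$ is coupled to $j\in S$ by

$$W_{kj}=(1+\sqrt\rho)\,\frac{\phi(j-k)-\phi(j-k-1)}{\phi(0)},\qquad C=\begin{pmatrix}I&W^\top\\W&I\end{pmatrix}.$$

At frequency $\vartheta\in(0,\pi]$, the transform of $\phi(d)-\phi(d-1)$ has modulus $2\big|\sum_{l\leqslant n}\sin((l-\frac12)\vartheta)/l\big|$. In this sum, the terms with $l\leqslant1/\vartheta$ contribute at most 1. The others contribute at most $\pi$ in absolute value, by Abel summation. Hence $\|W\|=O(\sqrt q/\log n)$, and some $q=\Omega(\log^2n)$ ensures $\|W\|\leqslant\delta/2$.

Set $x^0_j=\rho^{2j}$ on $S$, $x^0=0$ on $G$, and $b=Cx^0$. Fix $i\in[n]$ and $t=\rho^{2i+1}$, and let $\rho\to0$. The secants are bounded by Lemma 3.2. By (4), every limit point has $\bar u_j=1$ for $j\in S$ with $j\leqslant i$. For all other features it has $|\bar u_j|\leqslant1$ and $\bar u_j\bar v_j=-|\bar v_j|$.

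As with (12), this system has at most one solution. The indicator $\chi$ of $\{j\in S:j\leqslant i\}$ solves it, with $\bar u=\chi$ on $S$ and $\bar u=\phi(i-k)/\phi(0)$ on block $k$. This value lies in $[0,1)$ for $k\neq i$. So for small $\rho$, no block other than block $i$ is selected at $\lambda=t$.

Suppose block $i$ were not selected either. Then $v=0$ on $G$, and $v_j=\min(x^0_j/t,1)$ on $S$, which differs from $\chi_j$ by at most $\rho$. On block $i$ we would have $u=1+\sqrt\rho+O_n(\rho)>1$, contrary to (4). By symmetry, the whole block is selected.

Thus $|U(0)|\geqslant nq$ for small $\rho$. Take $n=\lfloor(h-1)/2\rfloor$ and apply Lemma 3.1. ∎

### 3.6 Discussion on the Assumptions

**Several Targets.** With $k$ targets, the lasso problem of [3, 9] separates into $k$ problems of the form (3). A feature has positive weight when it is selected for some target. Theorem 3.6 therefore holds with an extra factor of $k$.

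**Rank-Deficient Designs.** Let $N_0$ be the bound in Theorem 3.6, rounded down, and suppose $|S(\lambda_0)|\leqslant h$. Assume that the solution is unique for $\lambda\geqslant\lambda_0$ and that features enter and leave one at a time. Then it is enough that every $N_0+1$ rows of $Y$ have condition number at most $\kappa$. Otherwise, increase $\lambda$ from $\lambda_0$ until exactly $N_0+1$ features have appeared. That part of the path also solves the problem restricted to those features, contradicting Theorem 3.6.

## 4. RELATED WORK

We now compare our results with the closest earlier ones.

Zhang and Huang [17] and Foucart *et al.* [7] bound the size of the lasso support at a given penalty under restricted conditioning assumptions. Lemma 3.2 is a bound of that kind. Efron *et al.* [6] and Duan *et al.* [5] give conditions, such as diagonal dominance of $C^{-1}$, under which the selections are nested. In that case $U(\lambda_0)=S(\lambda_0)$. The set $U$ is used in path-following software as the *ever-active set* [16]. We know of no earlier bound on its size in terms of $h$ and $\kappa$ alone, and of no earlier superlinear example with bounded $\kappa$.

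Mairal and Yu [13] show that the path can have $(3^m+1)/2$ segments, and Li and Singer [12] show that random perturbation makes this number polynomial. Segment counts measure a different quantity, since a few features can enter and leave many times.

Several ingredients come from analysis. Lemma 3.3 and the kernel in Theorem 3.9 are taken from the theory of orthogonal series [10]. Power weights such as $|1-\zeta|^\gamma$ underlie Babenko's conditional bases [1], and Nikolski [14] uses bases of this kind to obtain polynomial growth in the Kreiss matrix theorem. An arctangent exponent of the same form occurs in the Hölder estimate of Piccinini and Spagnolo [15]. Our contribution is the lasso inequality (7), its fractional averaging, and the realization of the extremal sequence by a lasso path.

## 5. CONSEQUENCES FOR FEATURE SELECTION

### 5.1 Ranking Depth

Define the *depth* of a ranking at $h$ as the least $N$ such that every lasso selection of size at most $h$ lies in its first $N$ positions. For an orthonormal design, the ridge ranking has depth at most $h$ [9, Corollary 3.2].

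**COROLLARY 5.1.** *Every instance with condition number at most $\kappa$ has one ranking of depth $O(h^\theta\log^4h)$ for all $h\geqslant2$. For each sufficiently large $h$, some spectral instance with condition number at most $\kappa$ forces every ranking to have depth $\Omega(h^\theta/\log^6h)$.*

*Proof.* Rank the features by their first entry as $\lambda$ decreases. By continuity, every feature ranked at or above a member of $S(\lambda_0)$ belongs to $U(\lambda_0)$. Now apply Theorem 3.6. The second claim follows from Theorem 3.8. ∎

The good ranking need not be the ridge ranking. Take $b=(2,1-\eta,1,\dots,1)$ and $w=(b_2,-b_1,0,\dots,0)$. Let $C=I+2\varepsilon P_b+\varepsilon P_w$, where $P_b$ and $P_w$ are orthogonal projections and $\varepsilon$ is small. This instance is spectral. For $\eta=0$, feature 1 enters first, and while it is alone, $g_2-g_j=2\varepsilon x_1/5>0$ for $j\geqslant3$. So feature 2 enters strictly second, and this persists for small $\eta>0$. Ridge then ranks feature 2 last, so its depth at $h=2$ is $m$.

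### 5.2 Storage on a Stream Without Concept Drift

Consider a stream that repeats one batch $Y$, where $Y$ has full row rank and a simple leading singular value. Run the prototype Algorithm 1 of [9] with one target and a fixed $\alpha>0$. After $T$ batches, the target is $(y;\dots;y)/\sqrt T$, and the lasso objective is

$$\|Y^\top(\sqrt T\,x)-y\|^2+\alpha\|x\|_1 .$$

The lasso therefore selects $S(\alpha/(2\sqrt T))$, while the ridge ranking never changes.

**COROLLARY 5.2.** *On such a stream, suppose that $Y$ has condition number at most $\kappa$ and that the lasso selects at most $h$ features at time $T$, where $h\geqslant2$. Then it has selected $O(h^\theta\log^4h)$ features in total. For all sufficiently large $h$, there are such a batch with unit-norm columns, a value $\alpha$ and a time $T$ for which every selection up to time $T$ has at most $h$ features and the total is $\Omega(h^\theta/\log^6h)$.*

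*Proof.* The first claim is Theorem 3.6. For the second, use Theorem 3.8. Each feature of $U(\lambda_0)$ is selected on an open subinterval of $(\lambda_0,\infty)$. For large $\alpha$, the values $\alpha/(2\sqrt{T'})$ with integers $T'\leqslant T:=\lfloor(\alpha/(2\lambda_0))^2\rfloor$ meet all of these finitely many intervals. ∎

Suppose a storage rule discards features permanently and must contain the lasso's selection whenever the stream stops. Then it can be forced to retain $h^{\theta-o(1)}$ features, even without concept drift.

## 6. CONCLUSION

For full-rank designs with condition number at most a fixed $\kappa>1$, the worst-case number of features that the lasso tries before arriving at $h$ is $h^{(4/\pi)\arctan\kappa}$, up to logarithmic factors. The same exponent governs the best possible extension of the orthonormal ranking property used in [9]. The logarithmic gap between Theorems 3.6 and 3.8 remains open. Our examples use widely separated coefficient scales, and we have not bounded the numerical precision or stream length they need.
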